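# Localized Orthonormal Polynomial Bases and Learning on General Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Function approximation without training relies on kernels that are polynomials, reproduce polynomials, and decay quickly off the diagonal. Such kernels have been available only on special domains. We determine all the compact sets that carry them: they are exactly the sets whose Dubiner metric is doubling. These include all convex bodies, $C^2$ domains, and smooth algebraic manifolds.

On each such set, for every doubling measure and every $\epsilon>0$, we construct an orthonormal basis of localized polynomials. Its partial sum operators are uniformly bounded, and its degrees are within a factor $1+\epsilon$ of the least possible. Such a basis appears to be new even on the two-dimensional sphere. Localized kernels can also be computed from an unlabeled sample, which gives a learning method for every order of smoothness when the set, its dimension, and the distribution are unknown.

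Finally, we construct band-limited orthonormal wavelets on every compact Riemannian manifold, and a smooth closed curve on which no linear polynomial operators give good approximation.

## 1. Introduction

Suppose that $\mathcal D=\{(y_j,z_j)\}_{j=1}^M$ is a random sample from an unknown distribution, and that we wish to recover $f(y)=\mathbb E(z\mid y)$. The method of Mhaskar and O'Dowd [14, 16] does this without minimizing a loss, by forming a kernel sum

$$F_n(\mathcal D;x)=\frac1M\sum_{j=1}^M z_j\Phi_n(x,y_j).\tag{1.1}$$

On a sphere the method rests on three properties of $\Phi_n$. It is a polynomial of degree comparable to $n$, it reproduces polynomials of a comparable degree, and it is localized at scale $1/n$. The associated integral operator then gives a *good approximation*: its error is at most a constant times the degree of approximation by polynomials.

On an unknown submanifold, the kernel in [14, 16] is borrowed from a tangent sphere. Exact reproduction is lost, and the resulting theorem covers smoothness $0<\gamma<2$. The first open problem in [16, Chapter 5] asks for better methods on manifolds and on more general compact sets. Appendix E of [16] also points out that the resulting encoding of $f$ is redundant.

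The purpose of this paper is to find exactly which compact sets admit kernels with these three properties, and to remove the redundancy on all of them. Write $\Pi_n$ for the polynomials of degree at most $n$, restricted to the set.

**Theorem 1.1 (Informal statement).** *A compact set $\mathbb X\subset\mathbb R^Q$ carries localized polynomial reproducing kernels if and only if its Dubiner metric is doubling. In that case, for every doubling measure $\mu$ and every $0<\epsilon<1$, the space $L^2(\mu)$ has an orthonormal basis $\{\psi_k\}$ of localized polynomials such that*

$$\Pi_{(1-\epsilon)n}\subseteq\operatorname{span}\{\psi_k:k\le\dim\Pi_n\}\subseteq\Pi_{(1+\epsilon)n},\qquad n=1,2,\dots,\tag{1.2}$$

*and the expansion of every continuous function converges uniformly.*

We point out some features of the results.

1. The construction uses no symmetry, addition formula, or differential operator. For Lebesgue measure on a convex body, the constants are independent of the body.
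2. The system is a basis, so the encoding has no redundancy. It also needs no filter, since every partial sum has a localized kernel.
3. A kernel of this kind can be computed from the $y_j$ alone. Then (1.1) approximates $f$ itself, for every order of smoothness (Theorem 6.1).
4. The same orthogonalization gives localized orthonormal bases of diffusion polynomials on manifolds, without the product assumption of [16, Chapter 3] (Theorem 5.4).
5. Smoothness of the set cannot replace the doubling condition. Good approximation by linear polynomial operators fails on a certain $C^\infty$ curve (Theorem 5.3).

Section 2 discusses earlier work, and Section 3 explains the main idea. Section 4 contains background and examples. The results are stated in Sections 5 and 6 and proved in Section 7.

The letter $c$ stands for a positive constant whose value may change from one occurrence to the next. We write $A\lesssim B$ for $A\le cB$, and $A\sim B$ when also $B\lesssim A$.

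## 2. Related Ideas

Localized polynomial kernels are known on the sphere [15], the ball [17], the simplex [9], conic domains [22], and some related sets. To our knowledge, the existing constructions all use either a closed formula for the orthogonal polynomial kernels or a differential operator with polynomial eigenfunctions. For diffusion polynomials, localization follows from heat kernel bounds [8, 12]. These works filter an orthogonal expansion and lead to redundant frames. Our kernels are those of orthogonal projections onto spaces lying between two polynomial spaces. We make no claim about filtered expansions.

Ul'yanov's problem asks how slowly the degrees in a polynomial Schauder basis can grow. By Faber's theorem, degrees $0,1,2,\dots$ are impossible on an interval. Privalov [19] attained the growth $(1+\epsilon)k$. Orthonormal bases with this growth were found by Lorentz and Sahakian on the circle [11], by Skopina for the Legendre weight [20], and by Prestin and Schnieder for Jacobi weights [18]. There is also a bivariate trigonometric basis [5]. Theorem 5.1 gives the factor $1+\epsilon$ in every dimension, for all doubling measures, on sets with no product structure.

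Auscher and Hytönen [1] constructed orthonormal wavelets on all spaces of homogeneous type. Those wavelets are Hölder continuous, and are in general neither polynomials nor band-limited. We follow their passage from interpolating systems to wavelets, which goes back to Meyer. We also use a matrix lemma of Jaffard's type [7], proved below by the Combes–Thomas conjugation argument.

Our metric is due to Dubiner [6]; see also [3]. Dai and Prymak [4], building on [6], proved its doubling property on convex bodies and constructed polynomials there that decay away from one prescribed point. The first half of our Lemma 7.1 is an abstract version of that result. The second half adapts the single-scale maps in Assouad's embedding theorem. Multiplying the Lagrange polynomials of Fekete points by a peaked polynomial is a device used on the sphere by Marzo and Ortega-Cerdà [13].

## 3. An Overview of the Proof

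Suppose that $S(x,y)$ is a polynomial of degree $m\ll n$ in each variable, decays off the diagonal, and satisfies $S(x,x)=1$ *exactly* on $\mathbb X$. Let $\ell_\xi$ be the Lagrange polynomials of a set of interpolation nodes for $\Pi_n$. For $P\in\Pi_{n-m}$, interpolate $y\mapsto P(y)S(x,y)$ and put $y=x$. This gives

$$P(x)=\sum_\xi P(\xi)L_\xi(x),\qquad L_\xi(x)=\ell_\xi(x)S(x,\xi).\tag{3.1}$$

The $L_\xi$ interpolate and have degree at most $n+m$. They are localized as soon as the $\ell_\xi$ are bounded.

There are two main steps. The first is to construct $S$. At each scale we map $\mathbb X$ polynomially into a Euclidean space so that points separated at that scale stay apart. The squared distance between images is a polynomial that vanishes on the diagonal. Combining these polynomials over all scales gives $S$.

The second is to find *nested* nodes with bounded Lagrange polynomials, since nesting is what allows us to index the wavelets. We add Fekete points in blocks. The direct estimate loses a constant factor for each block. However, all but the last few blocks together form a set that is sparse at the current scale, and they can be treated in one step.

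Orthogonalization then preserves both the degrees and the localization.

## 4. Background

### 4.1 The Dubiner Metric

Let $\mathbb X\subset\mathbb R^Q$ be compact and infinite, and let $\|\cdot\|$ be the supremum norm on $\mathbb X$. We use $\Pi_n$ for all real $n\ge0$, and put $E_n(f)=\inf_{P\in\Pi_n}\|f-P\|$. The **Dubiner metric** is

$$\rho(x,y)=\sup\left\{\frac{|\arccos P(x)-\arccos P(y)|}{n}:\ n\ge1,\ P\in\Pi_n,\ \|P\|\le1\right\}.$$

It is at most $\pi$, and it does not increase when $\mathbb X$ is enlarged. Taking $P$ affine shows that it dominates a multiple of $|x-y|$. The definition gives the Bernstein inequality

$$|P(x)-P(y)|\le n\rho(x,y)\|P\|,\qquad P\in\Pi_n.\tag{4.1}$$

If $g\in\Pi_n$ is nonnegative on $\mathbb X$, the choice $P=1-2g/\|g\|$ gives

$$\big|\sqrt{g(x)}-\sqrt{g(y)}\big|\le n\|g\|^{1/2}\rho(x,y).\tag{4.2}$$

**Lemma 4.1.** *For distinct $x,y\in\mathbb X$ there is $R\in\Pi_{4\pi/\rho(x,y)}$ with $\|R\|\le1$ and $R(x)-R(y)\ge1/2$. Consequently, if a metric $d$ satisfies $|P(x)-P(y)|\lesssim n\,d(x,y)\|P\|$ for all $n$ and $P\in\Pi_n$, then $\rho\lesssim d$.*

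*Proof.* Choose $n$ and $P\in\Pi_n$ with $\|P\|\le1$ so that $\theta_x=\arccos P(x)$ and $\theta_y=\arccos P(y)$ differ by $\delta\ge n\rho(x,y)/2$. Put

$$k=\lceil2\pi/\delta\rceil,\qquad F(t)=\left(\frac{\sin(kt/2)}{k\sin(t/2)}\right)^2,\qquad g(t)=F(t-\theta_x)+F(t+\theta_x).$$

Then $g$ is an even trigonometric polynomial of degree less than $k$, with $0\le g\le2$ and $g(\theta_x)\ge1$. Both numbers $\theta_y\pm\theta_x$ are at distance at least $\delta$ from $2\pi\mathbb Z$. Hence $g(\theta_y)\le2(\pi/(k\delta))^2\le1/2$. Take $R=g(\arccos P)-1$, whose degree is at most $2\pi n/\delta$. The last assertion follows by applying its hypothesis to $R$. ∎

### 4.2 Measures

Let $\mathbb B(x,r)$ be the closed ball for $\rho$. The metric is **doubling** if every ball can be covered by $D$ balls of half the radius, for a fixed $D$. A Borel probability measure $\mu$ is **doubling** if

$$0<\mu(\mathbb B(x,2r))\le D\,\mu(\mathbb B(x,r)),\qquad x\in\mathbb X,\ r>0.$$

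A metric that has a doubling measure is doubling. Conversely, every compact doubling metric space has a doubling measure [21].

This converse applies whenever $\rho$ is doubling. Indeed, $\rho$ is lower semicontinuous and dominates a multiple of the Euclidean distance, so it is complete. If it is doubling, it is also totally bounded. Thus $(\mathbb X,\rho)$ is compact, and $\rho$ induces the usual topology.

Fix $0<\beta<1$ and write

$$\omega_n(x,y)=\exp\big(-(n\rho(x,y))^\beta\big),\qquad v_n(x)=\mu(\mathbb B(x,1/n)).$$

The triangle inequality gives

$$\omega_n(x,y)\,\omega_n(y,z)\le\omega_n(x,z).\tag{4.3}$$

A set is *$r$-separated* if its points are at mutual distance at least $r$. Let $X$ be $c/n$-separated. Under the doubling conditions, both $\#(X\cap\mathbb B(x,R/n))$ and $\mu(\mathbb B(x,R/n))/v_n(x)$ grow at most polynomially in $R$. Therefore, for each fixed $t>0$,

$$\sum_{\xi\in X}\omega_n(x,\xi)^t\lesssim1,\qquad \int\omega_n(x,y)^t\,d\mu(y)\lesssim v_n(x),\qquad v_n(x)\,\omega_n(x,y)^t\lesssim v_n(y).\tag{4.4}$$

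Here the doubling of $\mu$ is needed only for radii at least $1/n$. We use (4.3) and (4.4) freely. In particular, a sum over $\xi\in X$ of $\omega_n(x,\xi)^t\omega_n(\xi,y)^t$ is $\lesssim\omega_n(x,y)^{t/2}$. Next to a factor $\omega_n(x,y)^t$, we may also exchange $v_n(x)$ and $v_n(y)$ at the cost of decreasing $t$.

### 4.3 Examples

**Example 4.1 (Algebraic manifolds).** Let $\mathbb X$ be a smooth compact connected submanifold without boundary, contained in an algebraic variety of the same dimension. By [2], tangential derivatives of $P\in\Pi_n$ are $\lesssim n\|P\|$. Lemma 4.1 gives $\rho(x,y)\sim|x-y|$, so the volume measure is doubling. Spheres are the simplest case.

**Example 4.2 (Convex bodies).** The metric $\rho$ is affine invariant, so we may assume that the body lies between the Euclidean balls of radii $1$ and $Q$ about the origin. Put

$$d(x,y)=\max_{|e|=1}\big|\sqrt{x\cdot e-a_e}-\sqrt{y\cdot e-a_e}\big|,\qquad a_e=\min_{z\in\mathbb X}z\cdot e.$$

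Dai and Prymak [4, Theorems 2.1 and 2.3] prove that $|P(x)-P(y)|\le c(Q)\,n\,d(x,y)\|P\|$ for $P\in\Pi_n$, and that Lebesgue measure is doubling for $d$ with constant $4^Q$. Lemma 4.1 and (4.2) give $\rho\sim d$. Thus $D$ depends only on $Q$.

**Example 4.3 ($C^2$ domains).** Let $\mathbb X$ be the closure of a bounded $C^2$ domain, and let $b$ be the distance to its boundary. Then $\rho$ is equivalent to

$$d(x,y)=|x-y|+\big|\sqrt{b(x)}-\sqrt{b(y)}\big|.$$

This metric is doubling, because $x\mapsto(x,\sqrt{b(x)})$ is a bi-Lipschitz embedding into $\mathbb R^{Q+1}$.

To check the equivalence, note first that $\rho\lesssim d$ on a Euclidean ball, by lifting to a hemisphere. So only close pairs near the boundary need attention. Take interior and exterior balls of a fixed radius $r$, tangent at the boundary point nearest to $x$. The signed distances from their spheres agree with $b$ to first order at $x$, so at $y$ they differ from $b(y)$ by $O(|x-y|^2)$. If $x_0$ is the exterior center, (4.2) with $g=|\cdot-x_0|^2-r^2$ gives $d\lesssim\rho$. Moving $y$ inward by a suitable multiple of $|x-y|^2$ gives a point $y'$ in the interior balls of both $x$ and $y$. Hence $\rho(x,y)\le\rho(x,y')+\rho(y',y)\lesssim d(x,y)$.

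## 5. Main Results

Let $d_k$ be the least integer $n\ge1$ with $\dim\Pi_n\ge k$. Among any $k\ge2$ linearly independent polynomials on $\mathbb X$, one has degree at least $d_k$.

**Theorem 5.1.** *Suppose that $\rho$ and $\mu$ are doubling with constant $D$, and let $0<\epsilon,\beta<1$. There are an orthonormal basis $\{\psi_k\}_{k\ge1}$ of $L^2(\mu)$ and points $\xi_k\in\mathbb X$ with the following properties.*

*(a) The inclusions (1.2) hold. In particular, $\psi_k\in\Pi_{(1+\epsilon)d_k}$.*

*(b) For every $k$ and all $x,y\in\mathbb X$, with $n=d_k$,*

$$|\psi_k(x)|\lesssim\frac{\omega_n(x,\xi_k)^c}{\sqrt{v_n(x)}},\qquad \Big|\sum_{i\le k}\psi_i(x)\psi_i(y)\Big|\lesssim\frac{\omega_n(x,y)^c}{v_n(x)}.\tag{5.1}$$

*(c) The system is a Schauder basis of $C(\mathbb X)$ and of $L^p(\mu)$ for $1\le p<\infty$. The operators $\sigma_n(f)=\sum_{k\le\dim\Pi_n}\langle f,\psi_k\rangle\psi_k$ satisfy*

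$$\|f-\sigma_n(f)\|_{L^p(\mu)}\lesssim\inf_{P\in\Pi_{(1-\epsilon)n}}\|f-P\|_{L^p(\mu)},\qquad 1\le p\le\infty.$$

*The constants depend only on $D$, $\epsilon$, and $\beta$.*

**Remark 5.1.** One cannot take $\epsilon=0$. On the circle, every projection of $C(\mathbb X)$ onto $\Pi_n$ has norm $\gtrsim\log n$, by the Kharshiladze–Lozinskii theorem.

The next theorem shows that the hypothesis on $\rho$ is necessary, and that localization cannot hold in any inequivalent metric. The two estimates in (5.2) are the usual requirements on localized kernels; compare [16, Section 2.4] and [22].

**Theorem 5.2.** *For an infinite compact set $\mathbb X\subset\mathbb R^Q$, the following are equivalent.*

*(a) The Dubiner metric is doubling.*

*(b) There are a metric $d$ inducing the topology of $\mathbb X$, a probability measure $\mu$ doubling for $d$, a constant $A$, and kernels $\Phi_n$, $n=1,2,\dots$, with these properties. Each $\Phi_n$ is a polynomial of degree at most $An$ in each variable, and $\int\Phi_n(x,y)P(y)\,d\mu(y)=P(x)$ for $P\in\Pi_n$. For every $N>0$,*

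$$|\Phi_n(x,y)|+\frac{|\Phi_n(x,y)-\Phi_n(x',y)|}{n\,d(x,x')}\le\frac{c_N\,(1+n\,d(x,y))^{-N}}{\mu\{z:d(x,z)\le1/n\}}\tag{5.2}$$

*whenever $d(x,x')\le1/n$, the quotient on the left being read as $0$ if $x'=x$.*

*Every metric $d$ as in (b) satisfies $d\sim\rho$.*

One might hope to keep good approximation on every smooth manifold by giving up localization. This is impossible.

**Theorem 5.3.** *There is a $C^\infty$ embedded closed curve $\mathbb X\subset\mathbb R^6$ with the following property. For no constants $A,B\ge1$ do there exist linear operators $\sigma_n:C(\mathbb X)\to\Pi_{An}$ such that $\|f-\sigma_n(f)\|\le B\,E_n(f)$ for all $f$ and $n$.*

On a general manifold one can use diffusion polynomials instead. In the following theorem, $(\mathbb X,\rho)$ is any compact metric space with a doubling measure $\mu$. The $\Pi_n$ are any increasing finite-dimensional subspaces of $C(\mathbb X)$ that contain the constants and have dense union.

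**Theorem 5.4.** *Suppose that for each real $n\ge1$ there is an integral operator $T_n$ with range in $\Pi_{2n}$ that is the identity on $\Pi_n$. Suppose also that, for fixed $t,\alpha>0$, its kernel satisfies*

$$|K_n(x,y)|\lesssim\frac{\omega_n(x,y)^{2t}}{v_n(x)},\qquad |K_n(x,y)-K_n(x',y)|\lesssim(n\rho(x,x'))^\alpha\,\frac{\omega_n(x,y)^{2t}}{v_n(x)}\tag{5.3}$$

*for $\rho(x,x')\le1/n$. Then there are $A>1$ and an orthonormal basis $\{\psi_k\}$ of $L^2(\mu)$, divided into consecutive finite blocks $j=0,1,\dots$, with these properties. If $k$ is in block $j$, then $\psi_k\in\Pi_{A^{j+1}}$, $\psi_k\perp\Pi_{A^{j-1}}$ when $j\ge1$, and (5.1) holds with $n=A^j$ and some $\xi_k$. The system is a Schauder basis of $C(\mathbb X)$ and of $L^p(\mu)$ for $1\le p<\infty$.*

**Remark 5.2.** On a compact connected Riemannian manifold without boundary, let $\Pi_n$ be spanned by the eigenfunctions of $-\Delta$ with eigenvalues at most $n^2$. Kerkyacharian and Petrushev [8, Section 3] show that (5.3) holds for $T_n=h(\sqrt{-\Delta}/n)$, with a suitable $h$ that equals $1$ on $[0,1]$ and vanishes beyond $2$. So every such manifold has an orthonormal basis of localized, band-limited wavelets.

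## 6. Function Approximation on Unknown Sets

We return to algebraic polynomials. The following procedure uses only the inputs $y_1,\dots,y_M$ and an integer $n\ge1$. Write $\mathbb Y=\{y_1,\dots,y_M\}$. Ties are broken by any fixed measurable rule.

**Algorithm 1.**

1. For $y,y'\in\mathbb Y$, let $\hat\rho(y,y')$ be the maximum of $(P(y)-P(y'))/k$ over integers $1\le k\le n$ and polynomials $P$ of degree at most $k$ with $|P|\le1$ on $\mathbb Y$.
2. Choose interpolation nodes $X\subseteq\mathbb Y$ for the restrictions to $\mathbb Y$ of polynomials of degree at most $2n$, with Lagrange polynomials satisfying $|\ell_\xi|\le2$ on $\mathbb Y$. To find them, exchange $\xi$ for $y$ whenever $|\ell_\xi(y)|>2$. Each exchange at least doubles the modulus of the interpolation determinant, so this terminates.
3. Among polynomials $\hat S(x,y)$ of degree at most $n$ in each variable with $\hat S(y,y)=1$ on $\mathbb Y$, choose one minimizing $\max_{y,y'\in\mathbb Y}|\hat S(y,y')|\exp\sqrt{n\hat\rho(y,y')}$.
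4. Put $L_\xi=\ell_\xi\hat S(\cdot,\xi)$ and $G_{\xi\xi'}=M^{-1}\sum_jL_\xi(y_j)L_{\xi'}(y_j)$. Return
$$\Phi_n(x,y)=\sum_{\xi,\xi'\in X}(G^{-1})_{\xi\xi'}L_\xi(x)L_{\xi'}(y).$$

Steps 1 and 3 are linear programs. The matrix $G$ is invertible because $L_\xi(\xi')=\delta_{\xi\xi'}$. The labels enter only through (1.1), which is a polynomial of degree at most $3n$.

**Theorem 6.1.** *Let the pairs $(y_j,z_j)$ be independent copies of $(y,z)$. Suppose that the Dubiner metric of $\mathbb X$ and the law $\mu$ of $y$ are doubling on $\mathbb X$, that $f\in C(\mathbb X)$, and that for some $\kappa\ge0$,*

$$\mathbb E\big(e^{u(z-f(y))}\mid y\big)\le e^{\kappa^2u^2/2},\qquad u\in\mathbb R.$$

*Let $0<\delta<1/2$. There is $c_1=c_1(D)$ such that, if $M\inf_xv_n(x)\ge c_1\log(M/\delta)$, then with probability at least $1-\delta$, for all $x\in\mathbb X$,*

$$|F_n(\mathcal D;x)-f(x)|\lesssim\inf_{P\in\Pi_n}\sup_{y\in\mathbb X}e^{-c\sqrt{n\rho(x,y)}}\,|f(y)-P(y)|+\kappa\sqrt{\frac{\log(M/\delta)}{Mv_n(x)}}.$$

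*The constants depend only on $D$.*

The first term is at most $E_n(f)$, and it is governed by the behavior of $f$ near $x$. Balancing the two terms gives the following.

**Corollary 6.1.** *Suppose also that $v_n(x)\gtrsim n^{-q}$ and $E_n(f)\lesssim n^{-\gamma}$, where $\gamma>0$ is arbitrary. For fixed $\kappa,\delta$ and large $M$, the choice $n\sim(M/\log M)^{1/(q+2\gamma)}$ gives, with probability at least $1-\delta$,*

$$\|F_n(\mathcal D;\cdot)-f\|\lesssim(\log M/M)^{\gamma/(q+2\gamma)}.$$

*If $\kappa=0$, taking $n$ to be a small multiple of $(M/\log M)^{1/q}$ gives the bound $(\log M/M)^{\gamma/q}$.*

**Remark 6.1.** The theorem of [14, 16] has the first of these rates for $0<\gamma<2$. Its kernel depends on $q$, and it approximates the product of $f$ with the density of the inputs. Theorem 6.1 removes these restrictions, and it allows boundaries and corners. It does not contain that theorem, which applies to every smooth manifold. The reason is the obstruction in Theorem 5.3.

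## 7. Proofs

### 7.1 Localized Polynomials

In Sections 7.1–7.3, the metric $\rho$ is doubling.

**Lemma 7.1.** *For every real $m>0$ there is a polynomial $S_m(x,y)$, of degree at most $m$ in each variable, such that on $\mathbb X$*

$$S_m(x,x)=1,\qquad 0\le S_m(x,y)\le1,\qquad S_m(x,y)\lesssim\omega_m(x,y)^c.$$

*Proof.* **Step 1: one annulus.** Fix $z\in\mathbb X$ and $0<r\le\pi$. Take a maximal $r/(16\pi)$-separated subset $\{y_i\}$ of the annulus $\{r\le\rho(z,\cdot)\le2r\}$. It has $\lesssim1$ points. Lemma 4.1 gives $R_i\in\Pi_{4\pi/r}$ with $\|R_i\|\le1$ and $R_i(z)-R_i(y_i)\ge1/2$. By (4.1), every $x$ in the annulus satisfies $R_i(z)-R_i(x)\ge1/4$ for some $i$. Therefore

$$H_{z,r}=\prod_i\Big(1-\tfrac14\big(R_i-R_i(z)\big)^2\Big)^{64}$$

has degree $\lesssim1/r$, takes values in $[0,1]$, equals $1$ at $z$, and is at most $e^{-1}$ on the annulus.

**Step 2: one center.** Put $r_k=2^k/m$ and

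$$p_{z,m}=\prod_{k\ge0,\ r_k\le\pi}H_{z,r_k}^{\lfloor c_02^{k\beta}\rfloor}.\tag{7.1}$$

The degree is $\lesssim c_0m\sum_k2^{k(\beta-1)}$, which is at most $m$ if the constant $c_0$ is small. If $\rho(z,x)\ge1/m$, then $r_k\le\rho(z,x)<2r_k$ for one of the indices in the product. Thus

$$p_{z,m}(z)=1,\qquad 0\le p_{z,m}\le1,\qquad p_{z,m}(x)\lesssim\omega_m(x,z)^c.$$

**Step 3: the diagonal.** Given $0<r\le\pi$, put $m'=K/r$. We choose the constant $K\ge1$ so that $p_{z,m'}(y)\le1/4$ whenever $\rho(y,z)\ge r/2$. Let $Z$ be a maximal $1/(2m')$-separated subset of $\mathbb X$, and define

$$\Delta_r(x,y)=\sum_{z\in Z}\big(p_{z,m'}(x)-p_{z,m'}(y)\big)^2.$$

By (4.4), $\Delta_r\le K_1$ for an integer constant $K_1$. If $\rho(x,y)\ge r$, choose $z\in Z$ within $1/(2m')$ of $x$. Then $p_{z,m'}(x)\ge1/2$ by (4.1), while $p_{z,m'}(y)\le1/4$. Hence $\Delta_r(x,y)\ge1/16$.

It follows that $H_r=(1-\Delta_r/K_1)^{16K_1}$ has degree $\lesssim1/r$ in each variable and takes values in $[0,1]$. It equals $1$ on the diagonal and is at most $e^{-1}$ where $\rho(x,y)\ge r$. Form the product (7.1) with $H_{r_k}$ in place of $H_{z,r_k}$, decreasing $c_0$ if necessary. The estimates of Step 2 show that this product is the required $S_m$. ∎

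### 7.2 Nested Nodes

**Definition 7.1.** A *cardinal system of order $n$* consists of a finite $c/n$-separated set $X\subseteq\mathbb X$ and continuous functions $L_\xi$, $\xi\in X$, such that

$$L_\xi(\xi')=\delta_{\xi\xi'},\qquad |L_\xi(x)|\lesssim\omega_n(x,\xi)^c.$$

For a family of systems, the constants are understood to be uniform.

Put $\eta=\epsilon/5$, $a=(1+\eta)/(1-\eta)$, and $n_j=a^j/2$ for $j\ge0$.

**Proposition 7.1.** *There are nested sets $X_0\subseteq X_1\subseteq\cdots$ with $\#X_j=\dim\Pi_{n_j}$, and cardinal systems of order $n_j$ on $X_j$, whose spans $\mathcal V_j$ satisfy*

$$\Pi_{(1-\eta)n_j}\subseteq\mathcal V_j\subseteq\Pi_{(1+\eta)n_j}.\tag{7.2}$$

*In particular, $\mathcal V_j\subseteq\mathcal V_{j+1}$.*

*Proof.* **Step 1: the nodes.** Let $X_{-1}=\emptyset$, and let $U_j$ consist of the elements of $\Pi_{n_j}$ that vanish on $X_{j-1}$. Choose a set $Y_j$ of $\dim U_j$ points maximizing the modulus of the interpolation determinant of $U_j$. It may be empty. By Cramer's rule, the Lagrange functions $u_y\in U_j$, $y\in Y_j$, satisfy $\|u_y\|=1$.

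Put $X_j=X_{j-1}\cup Y_j$. By induction, interpolation on $X_j$ from $\Pi_{n_j}$ is uniquely solvable. For $y\in Y_i$, the function $u_y$ equals $1$ at $y$ and vanishes on the rest of $X_i$. So (4.1) shows that $X_j$ is $1/n_j$-separated.

**Step 2: the Lagrange polynomials are bounded.** Fix $j$ and $\xi\in X_j$. Let $\ell_\xi\in\Pi_{n_j}$ equal $1$ at $\xi$ and vanish on the rest of $X_j$. We claim that $\|\ell_\xi\|\lesssim1$. This is clear if $\xi\in Y_j$, so assume that $\xi\in X_{j-1}$. Write

$$[g]=\|g\|+\sum_{y\in X_j}|g(y)|.$$

The set $X_{j-s}$ is $a^s/n_j$-separated; we take it to be empty if $j<s$. By Lemma 7.1 and (4.4), there is an integer constant $s\ge1$ for which

$$\sum_{z'\in X_{j-s},\,z'\ne z}S_{n_j}(z',z)\le\tfrac12,\qquad z\in X_{j-s}.\tag{7.3}$$

For $j-s<i<j$ and $y\in Y_i$, put $\tilde u_y=u_yS_{\eta n_i}(\cdot,y)$. This polynomial lies in $\Pi_{(1+\eta)n_i}\subseteq\Pi_{n_j}$ and agrees with $u_y$ on $X_i$. Since $n_i\sim n_j$, we have $[\tilde u_y]\lesssim1$.

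We first find an index $i$ with $j-s\le i<j$ and $\xi\in X_i$, and a polynomial $g_i\in\Pi_{n_j}$, such that $g_i=\ell_\xi$ on $X_i$ and $[g_i]\lesssim1$. There are two cases.

- If $\xi\in Y_i$ with $i>j-s$, take $g_i=\tilde u_\xi$.
- If $\xi\in X_{j-s}$, take $i=j-s$. By (7.3), the matrix $(S_{n_j}(z',z))_{z',z\in X_i}$ has an inverse of norm at most $2$ on $\ell^1$. We may therefore take $g_i=\sum_{z\in X_i}b_zS_{n_j}(\cdot,z)$ with $\sum|b_z|\le2$.

Now define

$$g_l=g_{l-1}-\sum_{y\in Y_l}g_{l-1}(y)\tilde u_y,\qquad i<l<j.$$

Then $g_l=\ell_\xi$ on $X_l$, and $[g_l]\lesssim[g_{l-1}]$. There are fewer than $s$ steps, so $[g_{j-1}]\lesssim1$. Uniqueness of interpolation gives

$$\ell_\xi=g_{j-1}-\sum_{y\in Y_j}g_{j-1}(y)u_y.$$

Thus $\|\ell_\xi\|\le[g_{j-1}]\lesssim1$, as claimed.

**Step 3: the cardinal system.** Put $L_\xi=\ell_\xi S_{\eta n_j}(\cdot,\xi)$ for $\xi\in X_j$. These functions form a cardinal system of order $n_j$ and lie in $\Pi_{(1+\eta)n_j}$. If $P\in\Pi_{(1-\eta)n_j}$ and $x\in\mathbb X$, then $PS_{\eta n_j}(x,\cdot)\in\Pi_{n_j}$. Interpolating this polynomial and evaluating at $x$ gives (3.1), which proves (7.2). The spaces are nested because $(1+\eta)n_j=(1-\eta)n_{j+1}$. ∎

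### 7.3 Orthogonalization

Write $\|\cdot\|_2$ for the norm of $L^2(\mu)$. A cardinal system of order $n$ is called *stable* if every $P$ in its span satisfies

$$\sum_{\xi\in X}v_n(\xi)P(\xi)^2\lesssim\|P\|_2^2.\tag{7.4}$$

**Lemma 7.2.** *Suppose that $\mu$ satisfies the doubling condition for radii at least $1/(8n)$. Then (7.4) holds for all $P\in\Pi_{3n}$ and all $c/n$-separated sets $X$.*

*Proof.* Fix $\xi$, and let $R=PS_n(\xi,\cdot)\in\Pi_{4n}$. Let $|R|$ attain its maximum at $x^*$. By (4.1), $|R|\ge\|R\|/2\ge|P(\xi)|/2$ on $\mathbb B(x^*,1/(8n))$. The measure of this ball is comparable to $v_n(y)$ for each of its points $y$. Hence

$$P(\xi)^2\lesssim\int\frac{P(y)^2S_n(\xi,y)^2}{v_n(y)}\,d\mu(y).$$

Multiply by $v_n(\xi)$, sum over $\xi$, and use (4.4). ∎

The next proposition uses only (4.3) and (4.4). It therefore applies in the setting of Theorem 5.4 as well.

**Proposition 7.2.** *Let $\mathcal V$ be the span of a stable cardinal system of order $n$ on $X$.*

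*(a) The space $\mathcal V$ has an orthonormal basis $\{\varphi_\xi\}_{\xi\in X}$ with*

$$|\varphi_\xi(x)|\lesssim v_n(x)^{-1/2}\omega_n(x,\xi)^c.\tag{7.5}$$

*(b) Let $\mathcal V'\subseteq\mathcal V$ be the span of a stable cardinal system of order $n$ on $X'\subseteq X$. Then $\mathcal V\ominus\mathcal V'$ has an orthonormal basis, indexed by $X\setminus X'$, that satisfies (7.5).*

*Proof.* We begin with a general observation. Suppose that functions $g_\xi$, indexed by a subset of $X$, satisfy the bound (7.5) and

$$\Big\|\sum b_\xi g_\xi\Big\|_2^2\gtrsim\sum b_\xi^2.\tag{7.6}$$

We show that their span has an orthonormal basis satisfying (7.5).

Their Gram matrix $G$ satisfies $|G_{\xi\xi'}|\lesssim\omega_n(\xi,\xi')^c$. The Schur test and (7.6) give $\|G\|\sim1$. They also show that $H=I-G/\|G\|$ has norm at most a constant $\theta<1$.

Fix an index $\xi_0$, and let $W$ be the diagonal matrix with entries $\omega_n(\xi,\xi_0)^{-u}$. For small $u>0$, (4.3) gives

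$$|(WHW^{-1}-H)_{\xi\xi'}|\le|H_{\xi\xi'}|\big(\omega_n(\xi,\xi')^{-u}-1\big)\lesssim u\,\omega_n(\xi,\xi')^c.$$

By the Schur test, we can fix a constant $u$ with $\|WHW^{-1}\|\le(1+\theta)/2$. The binomial series for $(I-H)^{-1/2}$ then yields $\|WG^{-1/2}W^{-1}\|\lesssim1$. In particular,

$$|(G^{-1/2})_{\xi\xi_0}|\lesssim\omega_n(\xi,\xi_0)^u.$$

Since $\xi_0$ was arbitrary, the orthonormal functions $\sum_{\xi'}(G^{-1/2})_{\xi\xi'}g_{\xi'}$ satisfy (7.5).

For (a), take $g_\xi=L_\xi/\sqrt{v_n(\xi)}$. Condition (7.6) is then (7.4).

Any family satisfying (7.5) also satisfies

$$\sum_\xi|\varphi_\xi(x)\varphi_\xi(y)|\lesssim v_n(x)^{-1}\omega_n(x,y)^c.\tag{7.7}$$

For (b), let $\sigma'$ be the orthogonal projection onto $\mathcal V'$, and put

$$g_\xi=(L_\xi-\sigma'L_\xi)/\sqrt{v_n(\xi)},\qquad \xi\in X\setminus X'.$$

By (a) and (7.7), the kernel of $\sigma'$ is localized, so these functions satisfy (7.5).

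To check (7.6), let $P=\sum_{\xi\in X\setminus X'}b_\xi L_\xi/\sqrt{v_n(\xi)}$ and $w=P-\sigma'P$. Since $P$ vanishes on $X'$, we have $\sigma'P=-\sum_{\xi\in X'}w(\xi)L'_\xi$, where the $L'_\xi$ are the cardinal functions of $\mathcal V'$. The upper Gram bound for that system, followed by (7.4) for $w\in\mathcal V$, gives

$$\|\sigma'P\|_2^2\lesssim\sum_{\xi\in X'}v_n(\xi)w(\xi)^2\lesssim\|w\|_2^2.$$

Consequently $\sum b_\xi^2\lesssim\|P\|_2^2\lesssim\|w\|_2^2$, which is (7.6). A dimension count shows that the $g_\xi$ span $\mathcal V\ominus\mathcal V'$. ∎

**Proof of Theorem 5.1.** The systems in Proposition 7.1 are stable by Lemma 7.2. Since $n_{j-1}\sim n_j$, Proposition 7.2 gives localized orthonormal bases of $\mathcal V_0$ and of each $\mathcal V_j\ominus\mathcal V_{j-1}$. List them block by block as $\psi_1,\psi_2,\dots$, with their nodes as $\xi_1,\xi_2,\dots$. They span all polynomials, so they are complete.

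Block $0$ consists of a constant. If $k$ lies in block $j\ge1$, then $\dim\Pi_{n_{j-1}}<k\le\dim\Pi_{n_j}$, so $n_{j-1}<d_k\le n_j$. Hence $\psi_k\in\Pi_{(1+\eta)ad_k}$.

Conversely, given an integer $n\ge1$, let $j$ be the largest index with $n_j\le n$. The span of the first $\dim\Pi_n$ functions contains $\mathcal V_j$, and hence $\Pi_{(1-\eta)n/a}$. Our choice of $\eta$ gives $(1+\eta)a\le1+\epsilon$ and $(1-\eta)/a\ge1-\epsilon$. This proves (a).

The first bound in (b) is (7.5). A partial sum kernel ending in block $j\ge1$ is the projection kernel of $\mathcal V_{j-1}$ plus some terms of block $j$. Estimate (7.7) bounds both parts, and the case $j=0$ is immediate. This proves (b).

By (b), (4.4), and symmetry, the partial sum operators are uniformly bounded on $C(\mathbb X)$ and on every $L^p(\mu)$. They eventually fix any given polynomial, so density gives convergence. Orthonormality gives uniqueness of the coefficients. Finally, $\sigma_n$ fixes $\Pi_{(1-\epsilon)n}$, which gives the estimate in (c). ∎

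### 7.4 The Characterization

**Proof of Theorem 5.2.** Assume (a). Take $d=\rho$ and any doubling measure $\mu$. Apply Theorem 5.1 with $\epsilon=1/2$, and let $\Phi_n$ be the kernel of $\sigma_{2n}$. It has degree at most $3n$ in each variable and reproduces $\Pi_n$. Since $\mathbb X$ is infinite, $\dim\Pi_n$ increases strictly along the integers, so $d_k=2n$ for $k=\dim\Pi_{2n}$. Thus (5.1) gives the size bound in (5.2).

For the difference bound, put $P=\Phi_n(\cdot,y)$ and $R=PS_n(x,\cdot)$. By (4.3) and (4.4), $\|R\|\lesssim v_n(x)^{-1}\omega_n(x,y)^c$. We have

$$P(x)-P(x')=R(x)-R(x')-P(x')\big(S_n(x,x)-S_n(x,x')\big).$$

Applying (4.1) to $R$ and to $S_n(x,\cdot)$ completes (5.2).

Now assume (b). Integrate (5.2), with $N$ large, over dyadic annuli. For $K\ge1$ and $P\in\Pi_n$ this gives

$$\int|\Phi_n(x,y)|\,d\mu(y)\lesssim1,\qquad \int_{d(x,y)\ge K/n}|\Phi_n(x,y)|\,d\mu(y)\lesssim\frac1K,$$

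$$|P(x)-P(x')|\lesssim n\,d(x,x')\|P\|.$$

The last inequality is trivial when $d(x,x')>1/n$. Lemma 4.1 now gives $\rho\lesssim d$.

For the reverse inequality, let $r=d(x,x')>0$ and $n=\lceil2K/r\rceil$. Put

$$P=\int_{d(x,y)<r/2}\Phi_n(\cdot,y)\,d\mu(y)\in\Pi_{An}.$$

The kernel reproduces constants. So for a large constant $K$ we have $P(x)\ge3/4$, $|P(x')|\le1/4$, and $\|P\|\lesssim1$. Since $d$ is bounded, $n\lesssim1/r$. Inequality (4.1) gives $r\lesssim\rho(x,x')$.

Thus $d\sim\rho$. The metric $d$ has a doubling measure, so $\rho$ is doubling. ∎

### 7.5 A Curve Without Good Approximation

We use the following result of Linial, London, and Rabinovich [10]. Let $G$ be a member, with $J$ edges, of a fixed family of connected $3$-regular expander graphs. If a map of its vertices into an $L^1$ space does not decrease any graph distance $d_G(a,b)$, then it stretches some edge to length $\gtrsim\log J$.

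The next lemma realizes the graph metric by polynomials.

**Lemma 7.3.** *Let $G$ be a connected simple $3$-regular graph with $J$ edges, and let $n\ge J$ be odd. Its vertices can be placed in a connected finite union of segments $\mathbb K\subset\mathbb R^3$, with one vertex at $0$, so that the following hold.*

*(a) If $a,b$ are adjacent and $\deg R\le L$, then $|R(a)-R(b)|\le\frac{2L}{nJ}\max_{\mathbb K}|R|$.*

*(b) For each vertex $b$ there is a polynomial $P_b$ of degree at most $2n$ with $\max_{\mathbb K}|P_b|\le3J$ and $P_b(a)=d_G(a,b)-d_G(0,b)$ for all vertices $a$.*

*Proof.* Place the vertices so that no four are coplanar and one is $0$. For an edge $e$ from $a$ to $a'$, put $\gamma_e(t)=a+t(a'-a)$. Let $\mathbb K=\bigcup_e\gamma_e([-nJ,nJ])$. Part (a) follows from Bernstein's inequality for the trigonometric polynomial $R(\gamma_e(nJ\sin\theta))$.

For (b), let $\phi$ denote the prescribed values, and let $C_n$ be the Chebyshev polynomial of degree $n$. Put

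$$p_e(t)=\phi(a)+\big(\phi(a')-\phi(a)\big)\frac{C_n(t/(nJ))}{C_n(1/(nJ))}.$$

Since $n$ is odd, $C_n(0)=0$ and $|C_n(1/(nJ))|=\sin(n\arcsin(1/(nJ)))\ge2/(\pi J)$. So $p_e$ takes the prescribed values at $0$ and $1$, and $|p_e|\le3J$ on $[-nJ,nJ]$. It remains to extend the $p_e$ to a single polynomial.

For each $e$ there is a polynomial $F_e$ of degree at most $J$ that vanishes on all the other lines and satisfies $F_e(\gamma_e(t))=t(t-1)$. It is a product of the following affine functions, which exist because no four vertices are coplanar:

- one vanishing on the other two lines through $a$ and restricting to $t$;
- one vanishing on the other two lines through $a'$ and restricting to $t-1$;
- for each edge disjoint from $e$, one vanishing on its line and restricting to $1$.

Choose $P_0$ of degree at most $J$ that interpolates $\phi$ at the vertices. Write $p_e-P_0\circ\gamma_e=t(t-1)r_e(t)$, and choose affine functions $\tau_e$ with $\tau_e(\gamma_e(t))=t$. Then

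$$P_b=P_0+\sum_eF_e\cdot(r_e\circ\tau_e)$$

has degree at most $2n$ and restricts to $p_e$ on each line. ∎

**Proof of Theorem 5.3.** Apply Lemma 7.3 to expanders $G_k$ with $J_k\ge k$ edges, obtaining $n_k$, $\mathbb K_k$, and $P_{k,b}$. Choose smooth functions $h_k$ with disjoint compact supports in $(0,1)$, each equal to $1$ on a closed interval $I_k$ of positive length. Let $\Gamma_k=\{(\cos t,\sin t):t\in I_k\}$.

A closed polygonal path based at $0$ covers $\mathbb K_k$. It can be parametrized smoothly by stopping to infinite order at its corners. Repeating it many times gives a smooth $g_k:\mathbb R\to\mathbb K_k$, supported in $I_k$, whose graph over $\Gamma_k$ is as dense in $\Gamma_k\times\mathbb K_k$ as we please. The unit ball of a finite-dimensional space of continuous functions is equicontinuous. We can therefore arrange that

$$\max_{\Gamma_k\times\mathbb K_k}|R|\le2\max_{t\in I_k}|R(\cos t,\sin t,g_k(t))|,\qquad \deg R\le kn_k.\tag{7.8}$$

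Choose numbers $\lambda_k>0$ successively, so small that:

- the series $h=\sum\lambda_kh_k$ and $g=\sum\lambda_kg_k$ converge in $C^\infty$;
- $\lambda_k\le\lambda_{k-1}/4$;
- $|P_{i,b}(\lambda_kx/\lambda_i)|\le1$ for all $i<k$, all $b$, and all $x\in\mathbb K_k$.

The last condition can be met because $P_{i,b}(0)=0$. The set

$$\mathbb X=\{(\cos t,\sin t,h(t),g(t)):-\pi\le t\le\pi\}$$

is a smooth embedded closed curve in $\mathbb R^6$.

Put $\Sigma_k=\Gamma_k\times\{\lambda_k\}\times\lambda_k\mathbb K_k$. By (7.8), every $R\in\Pi_{kn_k}$ has well-defined values on $\Sigma_k$, bounded by $2\|R\|$.

In coordinates $(u,w,x)\in\mathbb R^2\times\mathbb R\times\mathbb R^3$, define

$$f_{k,b}(u,w,x)=P_{k,b}(x/\lambda_k)\prod_{i<k}(1-w/\lambda_i).$$

Its degree is at most $3n_k$. On the curve it vanishes unless $t\in I_l$ for some $l\ge k$, and there the product lies in $[0,1]$. Hence $\|f_{k,b}\|\le3J_k$. On $\Sigma_k$ the product is a constant that is at least $2/3$.

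Suppose that operators as in the theorem exist. Then $\sigma_n$ fixes $\Pi_n$ and has norm at most $B+1$. Take $k\ge3A$ and fix $u\in\Gamma_k$. For each vertex $a$ of $G_k$, define a functional on $C(\mathbb X)$ by

$$\Lambda_a(f)=\sigma_{3n_k}(f)(u,\lambda_k,\lambda_ka).$$

Lemma 7.3(a) gives $\|\Lambda_a-\Lambda_b\|\le12A(B+1)/J_k$ for adjacent vertices. Testing against $f_{k,b}$ gives $\|\Lambda_a-\Lambda_b\|\ge2d_{G_k}(a,b)/(9J_k)$ for all vertices.

The $\Lambda_a$ are finitely many measures, so they lie isometrically in a common $L^1$ space. The result of [10] now gives $\log J_k\lesssim A(B+1)$, which is false for large $k$. ∎

### 7.6 Diffusion Polynomials

**Proof of Theorem 5.4.** Fix $n\ge1$. For bounded Borel functions on $\mathbb X$, or on a subset of it, consider the norms

$$\|f\|_{(z)}=\sup_x|f(x)|\,\omega_n(x,z)^{-t},\qquad z\in\mathbb X.$$

Operator bounds in this proof refer to these norms and are uniform in $z$.

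Let $X$ be a maximal $\delta/n$-separated set, where $0<\delta\le1$. Let $R$ be restriction to $X$. Let $J$ extend a function on $X$ by its value at a nearest node, with ties broken in a fixed order. By (4.3), (4.4), and (5.3), the operators $R$, $J$, and $T_m$ for $m\ge n$ are bounded independently of $\delta$ and $m$.

By the second bound in (5.3), $E=(I-JR)T_n$ has norm $\lesssim\delta^\alpha$. Fix $\delta$ so that this norm is at most $1/2$. For $P\in\Pi_n$ we have $(I-E)P=JRP$. Hence

$$U=T_n(I-E)^{-1}J$$

satisfies $URP=P$ on $\Pi_n$.

Next, a function $Jb$ is constant at distances less than $\delta/(2n)$ from each node, and $T_m$ fixes constants. The first bound in (5.3) therefore gives

$$\|RT_mJ-I\|\lesssim\exp\big(-c(m\delta/n)^\beta\big).$$

Put $m=An/2$, with the constant $A\ge2$ so large that this norm is at most $1/2$. Then $\Lambda=T_mJ(RT_mJ)^{-1}$ satisfies $R\Lambda=I$.

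Form the classical Boolean sum $\mathcal I=U+\Lambda(I-RU)$. It is bounded and has range in $\Pi_{An}$. It satisfies $R\mathcal I=I$, and $\mathcal IRP=P$ for $P\in\Pi_n$. Apply $\mathcal I$ to the indicator of a node $\xi$ and use the norm $\|\cdot\|_{(\xi)}$. This produces a cardinal system of order $n$ whose span lies between $\Pi_n$ and $\Pi_{An}$.

The system is stable. Indeed, $P=T_{An}P$ for $P$ in its span, so the Cauchy–Schwarz inequality gives

$$v_n(\xi)P(\xi)^2\lesssim\int\omega_n(\xi,y)^cP(y)^2\,d\mu(y),$$

and we can sum over $\xi$.

Now take $n=A^j$, choosing each maximal separated set to contain the preceding one. The spans satisfy $\Pi_{A^j}\subseteq\mathcal V_j\subseteq\Pi_{A^{j+1}}$, so they are nested too. Proposition 7.2 gives the blocks. The bounds (5.1) and the basis property follow as in the proof of Theorem 5.1. ∎

### 7.7 Discretization

**Proof of Theorem 6.1.** We take $\beta=1/2$ in the definition of $\omega_n$, and write $\mu_M$ for the empirical measure of the $y_j$.

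**Step 1: the sample.** Partition $\mathbb X$ into the nearest-point cells of a maximal $1/(32n)$-separated set. Each cell $C$ has diameter at most $1/(16n)$, and $\mu(C)\gtrsim\inf_xv_n(x)$. If $c_1$ is large, then $M\mu(C)\ge8\log(4M/\delta)$. In particular, there are at most $M$ cells. Chernoff's inequalities show that, with probability at least $1-\delta/2$,

$$\tfrac12\mu(C)\le\mu_M(C)\le2\mu(C)\qquad\text{for every cell }C.$$

We work on this event. It implies that $\mu_M(\mathbb B(x,r))\sim\mu(\mathbb B(x,r))$ for $r\ge1/(8n)$. Every cell meets $\mathbb Y$, so (4.1) also gives

$$\|P\|\le2\max_{\mathbb Y}|P|,\qquad P\in\Pi_{8n}.\tag{7.9}$$

**Step 2: the kernel.** By (4.1) and (7.9), $\hat\rho\le2\rho$. By Lemma 4.1, $\hat\rho\ge\rho/(8\pi)$ whenever $n\rho\ge4\pi$.

The polynomial of Lemma 7.1, constructed with exponent $2/3$, is admissible in step 3 of the algorithm. Its objective value is $\lesssim1$, so the minimum is $\lesssim1$ as well. Thus $|\hat S(y,y')|\lesssim\omega_n(y,y')^c$ on $\mathbb Y\times\mathbb Y$.

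For $x\in\mathbb X$ and $\xi\in X$, apply (7.9) to $S_n(x,\cdot)\hat S(\cdot,\xi)$. Together with (4.3), this gives

$$|\hat S(x,\xi)|\lesssim\omega_n(x,\xi)^c.$$

Inequality (7.9) also shows that $\hat S(x,x)=1$ on $\mathbb X$, that Lagrange interpolation on $X$ reproduces $\Pi_{2n}$ on $\mathbb X$, and that $\|\ell_\xi\|\le4$. By (4.1), $X$ is then $1/(8n)$-separated.

So the $L_\xi$ form a cardinal system of order $n$. Their span lies in $\Pi_{3n}$, and it contains $\Pi_n$ by (3.1). Apply Lemma 7.2 and Proposition 7.2(a) with the measure $\mu_M$. We obtain a basis $\{\varphi_\xi\}$ of this span that is orthonormal in $L^2(\mu_M)$ and satisfies (7.5). The kernel returned by the algorithm is the projection kernel of the span, so

$$\Phi_n(x,y)=\sum_\xi\varphi_\xi(x)\varphi_\xi(y).$$

**Step 3: the error.** For $P\in\Pi_n$ we have

$$F_n(\mathcal D;x)-f(x)=(P-f)(x)+\int\Phi_n(x,y)(f-P)(y)\,d\mu_M(y)+\sum_\xi e_\xi\varphi_\xi(x),$$

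where $e_\xi=M^{-1}\sum_j(z_j-f(y_j))\varphi_\xi(y_j)$. By (7.7) and (4.4), the first two terms are $\lesssim\sup_y\omega_n(x,y)^c|f(y)-P(y)|$.

Conditionally on the inputs, each $e_\xi$ is sub-Gaussian with parameter $\kappa/\sqrt M$. There are at most $M$ of them. So with conditional probability at least $1-\delta/2$,

$$\max_\xi|e_\xi|\le\kappa\sqrt{2\log(4M/\delta)/M}.$$

Finally, $\sum_\xi|\varphi_\xi(x)|\lesssim v_n(x)^{-1/2}$ by (7.5). Taking the infimum over $P$ completes the proof. ∎

## 8. Conclusion

A compact set carries localized polynomial kernels exactly when its Dubiner metric is doubling. On every such set the kernels can be taken to be the partial sums of one orthonormal polynomial basis of nearly minimal degree. They can also be built from unlabeled data.

Several questions remain.

- Is the Dubiner metric doubling on every Lipschitz domain, or on every compact semialgebraic set?
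- Can the constant $A$ in Theorem 5.4 be taken arbitrarily close to $1$ on every Riemannian manifold?
- Algorithm 1 solves large linear programs, and we have not tested it numerically. A fast version would be needed in applications.

## Bibliography

[1] P. Auscher and T. Hytönen, Orthonormal bases of regular wavelets in spaces of homogeneous type, *Appl. Comput. Harmon. Anal.* 34 (2013), 266–296.

[2] L. Bos, N. Levenberg, P. Milman, and B. A. Taylor, Tangential Markov inequalities characterize algebraic submanifolds of $\mathbb R^N$, *Indiana Univ. Math. J.* 44 (1995), 115–138.

[3] L. Bos, N. Levenberg, and S. Waldron, Pseudometrics, distances and multivariate polynomial inequalities, *J. Approx. Theory* 153 (2008), 80–96.

[4] F. Dai and A. Prymak, Optimal polynomial meshes exist on any multivariate convex domain, *Found. Comput. Math.* 24 (2024); arXiv:2205.14111.

[5] N. Derevianko, V. Myroniuk, and J. Prestin, On an orthogonal bivariate trigonometric Schauder basis for the space of continuous functions, *J. Approx. Theory* 238 (2019), 67–84.

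[6] M. Dubiner, The theory of multi-dimensional polynomial approximation, *J. Anal. Math.* 67 (1995), 39–116.

[7] S. Jaffard, Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 7 (1990), 461–476.

[8] G. Kerkyacharian and P. Petrushev, Heat kernel based decomposition of spaces of distributions in the framework of Dirichlet spaces, *Trans. Amer. Math. Soc.* 367 (2015), 121–189.

[9] G. Kerkyacharian, P. Petrushev, and Y. Xu, Gaussian bounds for the weighted heat kernels on the interval, ball, and simplex, *Constr. Approx.* 51 (2020), 73–122.

[10] N. Linial, E. London, and Y. Rabinovich, The geometry of graphs and some of its algorithmic applications, *Combinatorica* 15 (1995), 215–245.

[11] R. A. Lorentz and A. A. Sahakian, Orthogonal trigonometric Schauder bases of optimal degree for $C(0,2\pi)$, *J. Fourier Anal. Appl.* 1 (1994), 103–112.

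[12] M. Maggioni and H. N. Mhaskar, Diffusion polynomial frames on metric measure spaces, *Appl. Comput. Harmon. Anal.* 24 (2008), 329–353.

[13] J. Marzo and J. Ortega-Cerdà, Equidistribution of Fekete points on the sphere, *Constr. Approx.* 32 (2010), 513–521.

[14] H. N. Mhaskar and R. O'Dowd, Learning on manifolds without manifold learning, *Neural Networks* 181 (2025), 106759.

[15] F. J. Narcowich, P. Petrushev, and J. D. Ward, Localized tight frames on spheres, *SIAM J. Math. Anal.* 38 (2006), 574–594.

[16] R. O'Dowd, *Learning Without Training*, Ph.D. dissertation, Claremont Graduate University, 2026; arXiv:2602.17985.

[17] P. Petrushev and Y. Xu, Localized polynomial frames on the ball, *Constr. Approx.* 27 (2008), 121–148.

[18] J. Prestin and J. Schnieder, Polynomial Schauder basis of optimal degree with Jacobi orthogonality, *J. Approx. Theory* 174 (2013), 65–89.

[19] Al. A. Privalov, Growth of degrees of polynomial bases, *Mat. Zametki* 48 (1990).

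[20] M. A. Skopina, Orthogonal polynomial Schauder bases in $C[-1,1]$ with optimal growth of degrees, *Sb. Math.* 192 (2001), 433–454.

[21] A. L. Vol'berg and S. V. Konyagin, On measures with the doubling condition, *Math. USSR-Izv.* 30 (1988), 629–638.

[22] Y. Xu, Approximation and localized polynomial frame on conic domains, *J. Funct. Anal.* 281 (2021), 109257; arXiv:2011.14180.
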